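# Condensation of Redundant Units in High Dimensions

Claude

*Autonomous unpublished manuscript*

Owen (1993) studied a hidden unit fitted to pure noise, taking the inputs to be Gaussian. If the inputs are independent but not Gaussian, most projections of them are still nearly Gaussian. This paper asks whether least squares chooses such a projection.

We take $d$ independent, identically distributed, standardized inputs with four moments, and $n$ observations with Gaussian errors. One Lipschitz unit is fitted at a fixed distance $\rho$ from the center of the data, and $d\to\infty$ with $n/d\to\infty$. The unit can *condense*: it can put a nonvanishing share of its squared weight on a bounded number of inputs, all of them irrelevant. Under a nondegeneracy condition, the squared error removed per input converges to a maximum of normalized, squared spin glass ground state energies. It is never asymptotically below its Gaussian value, and the Gaussian is the only input law for which no unit condenses.

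For rectified linear units and log-concave inputs, a sharp threshold appears when we then let $\rho\to\infty$. Let $v=\inf \psi'(z)/z$, where $\psi$ is the cumulant generating function of one input. The condensed share tends to $(1-2v)/(1-v)$ if $v<1/2$, and to zero otherwise. With inputs $\pm1$ and any fixed $\rho>1$, this unit condenses completely, and the squared error removed per input diverges.

## 1 Introduction.

This paper is about the direction in which a spurious hidden unit points, when there are many inputs and none of them matters.

Section 2 states the problem and reviews earlier work. Section 3 collects facts about maxima of isotropic Gaussian processes. Section 4 gives the general limit and characterizes Gaussian inputs. Section 5 treats creases (rectified linear units) and logistic sigmoids. Section 6 draws conclusions, and Section 7 contains the proofs.

There are three reasons to ask the question.

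Real inputs are often binary, bounded or skewed. The central limit theorem suggests that Gaussian calculations should apply to them anyway. But the fitted direction is the most extreme of exponentially many, and need not be typical.

A few large weights among many small ones look like a discovery. It is useful to know whether noise alone produces that pattern.

Finally, Owen (1993, Section 6) speculates that noise sensitivity depends on the tails of the unit relative to those of the inputs. For independent inputs the effect turns out to be one-sided. Heavy input tails never help to leading order, while light ones can do unbounded harm.

## 2 Redundant Units.

The vectors $X_1,\dots,X_n\in\mathbb R^d$ are independent copies of $X=(X^1,\dots,X^d)$. The components $X^j$ are independent with a fixed law $\nu$, which has mean 0, variance 1 and a finite fourth moment. The responses are $Y_i=A(X_i)\beta+\epsilon_i$. The errors are independent $N(0,\sigma^2)$ variables, independent of the inputs, and we take $\sigma=1$. The basis $A$ is empty ($A_0$), constant ($A_C$) or affine ($A_L$). Results apply to all three unless stated otherwise.

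We fit the model
$$\mu(X)=A(X)\beta+\omega\phi_\theta(X),\qquad \phi_\theta(X)=\xi(\theta\cdot X-\rho),\qquad |\theta|=1. \tag{2.1}$$
The radius $\rho\ge0$ is fixed. The function $\xi$ is not affine and has Lipschitz constant $\ell<\infty$. Write $g(y)=\xi(y-\rho)$.

Let $M$ be the projection of $\mathbb R^n$ on the span of the basis, evaluated at the data, and put $\langle a,b\rangle_n=a\cdot(I-M)b/n$. For fixed $\theta$, the unit reduces the squared error by
$$S(\theta)=\frac{W_\theta^2}{\langle\phi_\theta,\phi_\theta\rangle_n},\qquad W_\theta=n^{1/2}\langle\epsilon,\phi_\theta\rangle_n, \tag{2.2}$$
with $0/0=0$. Let $S=\sup_\theta S(\theta)$. A fitted direction is any $\hat\theta$ with $S(\hat\theta)\ge S-1$. Limits of random quantities are in probability, as $d\to\infty$ and $n/d\to\infty$.

The unit *spreads* if $\max_j|\hat\theta_j|\to0$. It *condenses* if $P(\max_j|\hat\theta_j|>c)\to1$ for some $c>0$.

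For Gaussian inputs, Owen (1993) uses the Poisson clumping heuristic to obtain, for large $y$,
$$P(S>y)\approx 2\delta^{(d-1)/2}P(\chi^2_{(d)}>y). \tag{2.3}$$
For $A_0$ his index is $\delta_0=Eg'(G)^2/Eg(G)^2$, with $G$ standard normal. There are similar indices $\delta_C$ and $\delta_L$. Fukumizu (2003) and Rynkiewicz (2013) give rigorous results on redundant units with $d$ fixed.

When $n$ is proportional to $d$, Gerace et al. (2024) study Gaussian universality with random labels. Montanari and Saeed (2022) prove universality of nonconvex empirical risk minima, provided that a minimizer is delocalized. Their Example 2 shows that the proviso is needed, using a loss whose population risk is smallest at a coordinate vector. Our problem has no such preference. Every nondegenerate $S(\theta)$ is exactly $\chi^2_{(1)}$, so only the correlations between directions can cause condensation.

Dandi et al. (2023) and Wen et al. (2025) correct Gaussian approximations by retaining a low dimensional component tied to the signal. We also retain a component, but the noise selects it, and its size has to be found.

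The division of a unit vector into a few large coordinates and a Gaussian remainder is borrowed from large deviation theory. See Johnston, Kabluchko and Prochno (2022) for projections of the cube, and Cook, Ducatez and Guionnet (2023) for Wigner matrices. There the large coordinates explain rare events. Here they occur with probability tending to one.

## 3 Ground States.

A *kernel* is a series $K(q)=\sum_{p\ge0}c_pq^p$ with $c_p\ge0$ and $K'(1)<\infty$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $K(\theta\cdot\vartheta)$. This is a spherical spin glass, and its ground state energy is
$$\mathcal E(K)=\lim_{d\to\infty}d^{-1/2}E\max_\theta H_\theta. \tag{3.1}$$
Put $D(u)=K(1)-K(1-u)$ for $0\le u\le1$. By Chen and Sen (2017, Theorem 1), the limit exists and
$$\mathcal E(K)=\inf_\gamma\frac12\Big(D'(0)\gamma(0)+\int_0^1D'\gamma'\,du+\int_0^1\frac{du}{\gamma}\Big). \tag{3.2}$$
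The infimum is over positive, continuous, nondecreasing, concave functions on $[0,1]$. See also Jagannath and Tobasco (2017). These authors assume rapidly decreasing $c_p$, a restriction that Section 7.1 removes.

Let $\Psi(\delta)$ be the root $x>1$ of $x=1+\log(1+\delta x)$. It increases with $\delta$, and
$$\Psi(\delta)=\log\delta+\log\log\delta+1+o(1),\qquad\delta\to\infty. \tag{3.3}$$
Up to the $o(1)$ term, this is the value of $y/d$ at which the exponential rate in (2.3) changes sign.

**Lemma 1.** *Let $K(1)=1$ and $\delta=K'(1)>0$.*

*(a) $\mathcal E(K)^2\le\delta$, with equality if $K''(1)\le\delta$.*

*(b) $\mathcal E(K)^2\le\Psi(\delta)$.*

*(c) $\mathcal E(K)^2\ge D(u)\log(1+1/u)$ for $0<u\le1/2$.*

*(d) Suppose that $\delta\to\infty$ along a family of kernels, and that for fixed $c,C>0$ and all $u\in[0,1]$,*
$$K(1-u)\le Ce^{-c\sqrt{\delta u}},\qquad K'(1-u)\ge\delta\big(1-C\sqrt{\delta u}\big).$$
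*Then $\mathcal E(K)^2=\Psi(\delta)+o(1)$.*

The equality in (a) is Proposition 1 of Chen and Sen. For $K(q)=q^p$, the expansion in (d) appears in Perry, Wein and Bandeira (2020).

## 4 Condensation.

**4.1 Profiles.** A *profile* is a real sequence $t$ with $|t_1|\ge|t_2|\ge\cdots$ and $|t|^2=\sum t_j^2\le1$. Since $|t_j|\le j^{-1/2}$, the set $\mathcal T$ of profiles is compact in the supremum norm. Let $\hat t\in\mathcal T$ list the coordinates of $\hat\theta$ in decreasing order of absolute value, followed by zeros.

A profile records the large weights. The remaining squared weight $s^2=1-|t|^2$ is spread thinly and contributes a Gaussian term. Accordingly let
$$T=\sum_jt_jX^j,\qquad Z=T+sG,\qquad\tilde Z=T+s\tilde G,$$
where $G$ and $\tilde G$ are standard normal with correlation $q$, independent of the $X^j$. Define
$$\bar K_t(q)=Eg(Z)g(\tilde Z),\qquad K_t(q)=\bar K_t(q)-a_t-b_tq. \tag{4.1}$$
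For $A_0$, $a_t=b_t=0$. For $A_C$, $a_t=(Eg(Z))^2$ and $b_t=0$. For $A_L$,
$$a_t=(Eg(Z))^2+\sum_j(EX^jg(Z))^2,\qquad b_t=(EGg(Z))^2.$$

Expanding $g(T+sG)$ in Hermite polynomials of $G$, and using Bessel's inequality, shows that $\bar K_t$ and $K_t$ are kernels. Their derivatives at 1 are at most $\ell^2$.

Let $\mathcal T_0=\{t:K_t(1)=0\}$ be the set of degenerate profiles. They all have $s=0$, because otherwise $g(T+sG)$ has a nonzero Hermite coefficient of degree at least two. For $t\notin\mathcal T_0$ put
$$\delta(t)=\frac{K_t'(1)}{K_t(1)},\qquad L(t)=\frac{\mathcal E(K_t)^2}{K_t(1)},\qquad L^*=\sup_{t\notin\mathcal T_0}L(t). \tag{4.2}$$
The number $L(0)$ is positive and does not depend on $\nu$. The number $\delta(0)$ is Owen's index.

**4.2 The Limit.**

**Theorem 1.** *In the setting of Section 2, let $0<x<L^*$. The set*
$$\mathcal M_x=\mathcal T_0\cup\{t\notin\mathcal T_0:L(t)\ge x\}$$
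*is compact, $P(S>xd)\to1$, and the distance from $\hat t$ to $\mathcal M_x$ tends to zero. In particular, the unit condenses if $L^*>L(0)$.*

*If $\mathcal T_0$ is empty, then $L^*$ is attained, $S/d\to L^*$, and the distance from $\hat t$ to the set of maximizers of $L$ tends to zero.*

Since $L^*\ge L(0)$, the next result shows that Gaussian inputs are the least sensitive to noise.

**Theorem 2.** *If $\nu$ is Gaussian, then every unit spreads and $S/d\to L(0)$. If $\nu$ is not Gaussian, then for each $\rho$ and $A$ there is a smooth, compactly supported $\xi$ with $L^*>L(0)$. That unit condenses.*

**4.3 Discussion.** The following heuristic is not used in the proofs. Owen obtains (2.3) by integrating a local density of high peaks over the sphere. For Gaussian inputs that density is constant. For other inputs it is roughly proportional to $(\delta(t)/s^2)^{d/2}$ near the profile $t$, and such directions occupy a fraction of roughly $s^d$ of the sphere. Both factors are exponential in $d$. Directions that escape the central limit theorem can therefore hold nearly all the high peaks, despite their negligible area.

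## 5 Examples.

The unit in Theorem 2 is constructed for the purpose, but ordinary units condense too.

We begin with the crease $\xi(\alpha)=\alpha_+$. For log-concave $\nu$, the function $\psi(z)=\log Ee^{zX^1}$ is finite on an open interval about zero. Let
$$v=\inf\{\psi'(z)/z:\ z\ne0,\ \psi(z)<\infty\}. \tag{5.1}$$
Then $0\le v\le1$. Put $\kappa=(1-2v)/(1-v)$ if $v<1/2$, and $\kappa=0$ otherwise.

**Theorem 3.** *Let $\nu$ be log-concave and $\xi(\alpha)=\alpha_+$. As $\rho\to\infty$, $L(0)=\Psi(\rho^2/2)+o(1)$ and*
$$L^*-L(0)\to\begin{cases}0,&v\ge1/2,\\ -\log\big(4v(1-v)\big),&0<v<1/2,\\ \infty,&v=0.\end{cases} \tag{5.2}$$
*If $v>0$, then $S/d\to L^*$ for each sufficiently large $\rho$. For any $v$, any $\zeta>0$ and each sufficiently large $\rho$, there is a $k_0$ such that for every fixed $k\ge k_0$,*
$$P\big(|\hat t_1^2+\cdots+\hat t_k^2-\kappa|<\zeta\big)\to1. \tag{5.3}$$

The value $1/2$ has an informal explanation. The index $\delta(t)$ is about $s^2/2$ times the square of the hazard rate of $Z$ at $\rho$. Moving a small share $\eta$ of the squared weight to a few inputs costs a factor $1-\eta$. In the tail, those inputs can behave as if they had variance $v$, which multiplies the hazard rate by about $1+(1-v)\eta$. The net factor is about $1+(1-2v)\eta$.

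If the inputs are bounded on one side, neither log-concavity nor a large radius is needed. Suppose that for some $b<\rho$,
$$P(X^1\le b)=1\quad\text{or}\quad P(X^1\ge-b)=1. \tag{5.4}$$

**Theorem 4.** *Under (5.4), the crease has $S/d\to\infty$. For every $\zeta>0$ there is a $k$ with $P(\hat t_1^2+\cdots+\hat t_k^2>1-\zeta)\to1$.*

The logistic sigmoid shows both behaviors, depending on its steepness.

**Theorem 5.** *Let $\xi(\alpha)=F(\alpha/\tau)$, where $F(z)=e^z/(1+e^z)$, and fix $\nu$ and $\rho$.*

*(a) For $A_0$ or $A_C$ and all sufficiently large $\tau$, the unit spreads, and $S/d$ tends to $\delta_0$ or $\delta_C$ respectively.*

*(b) Under (5.4), for any of the three bases, $L^*\to\infty$ as $\tau\to0$ while $L(0)$ stays bounded. So the unit condenses for all sufficiently small $\tau$.*

**5.1 Illustration.** Condition (5.4) holds for random signs or centered exponential inputs when $\rho>1$, and for uniform inputs when $\rho>\sqrt3$. For standardized indicators of events of probability $0.1$, it holds when $\rho>1/3$.

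Laplace inputs have $v=1$. Standardized densities proportional to $\exp(-c|x|^r)$ have $v=0$ for every $r>2$.

Now let each input be a sum of independent Gaussian and uniform variables, with variances $a$ and $1-a$. Then $v=a$. For $a=1/4$, a distant crease puts about two thirds of its squared weight on a set of inputs whose size does not grow with $d$. It removes about $d\log(4/3)$ more noise variances than it would with Gaussian inputs. For $a\ge1/2$, both the share and the excess per input vanish as $\rho\to\infty$.

## 6 Conclusions.

Among the input laws considered here, the Gaussian is the best case. For other laws, a Gaussian calibration of $S$ can be too small by a multiple of $d$, and for creases by an unbounded factor. When this happens the fitted unit also appears to have selected a few variables. By symmetry, every set of variables of a given size is equally eligible.

The results concern one unit at a fixed radius, and the global least squares fit. They do not say what a particular training algorithm finds, and they give no rate of convergence in $d$. For $v\ge1/2$, Theorem 3 shows only that the condensed share vanishes as $\rho\to\infty$. We have not proved that it is exactly zero at a finite radius.

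## 7 Technical Details.

**7.1 Formula (3.2) and Lemma 1.** In the notation of Chen and Sen, $\gamma(u)=L-\int_0^{1-u}\alpha$. The term $c_0$ does not affect the expected maximum. By rotation invariance, $c_1$ acts as their external field, with $h^2=c_1$. So (3.2) holds for polynomial kernels.

Write $\gamma'(u)=m([u,1])$ almost everywhere, for a positive measure $m$. The first two terms in (3.2) add up to
$$D'(0)\gamma(0)+\int D\,dm=D'(1)\gamma(1)+\int_0^1(-D'')\gamma\,du. \tag{7.1}$$
This quantity increases with $D$ and with $\gamma$.

Truncate a general kernel, and let $r$ be the derivative at 1 of the discarded part. Since $1-q^p\le p(1-q)$, the Sudakov–Fernique inequality shows that this part changes $d^{-1/2}E\max H$ by at most $\sqrt r$. It changes the right side of (3.2) by at most $\sqrt r$ too, as one sees by replacing $\gamma$ with $\min(\gamma,r^{-1/2})$. Letting $r\to0$ proves (3.2) for every kernel.

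Suppose that $\tilde D\le D$ is smooth, concave and nondecreasing, with $\tilde D(0)=0$. By (7.1) and the inequality of arithmetic and geometric means,
$$\mathcal E(K)\ge\int_0^1(-\tilde D'')^{1/2}du. \tag{7.2}$$
This is the easy half of the duality of Jagannath and Tobasco. We mostly use
$$\tilde D(u)=\frac1x\Big(\log(1+Bu)-\frac{Bu}{1+B}\Big),\quad\text{which gives}\quad\mathcal E(K)^2\ge\frac{\log^2(1+B)}{x}. \tag{7.3}$$

For (a), take $\gamma=\delta^{-1/2}$ in (3.2) and $\tilde D=\delta(u-u^2/2)$ in (7.2).

For (b), take $\gamma=1/(\delta y)+yu$ with $y^2=\Psi(\delta)$. Then $2\mathcal E\le y+(1+\log(1+\delta y^2))/y=2y$.

For (c) at the point $u_0$, take $B=1/u_0$ and $x=\log(1+B)/D(u_0)$. Since $\log(1+B)>1$ and $D$ is concave, $\tilde D(u)\le D(u_0)\min(1,u/u_0)\le D(u)$.

For (d), fix $0<\eta<1/4$. Take $B=(1-2\eta)\delta\log\delta$ and $x=\log(1+B)-1+\eta$, so that $x\sim\log\delta$. Let $w_0=(\eta/C)^2$, and choose $w_1>w_0$ with $Ce^{-c\sqrt{w_1}}\le1/4$. For large $\delta$ we check $\tilde D\le D$ on four ranges.

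- If $\delta u\le w_0$, then $D\ge uK'(1-u)\ge(1-\eta)\delta u\ge Bu/x\ge\tilde D$.
- If $w_0\le\delta u\le w_1$, then $D\ge(1-\eta)w_0$ and $\tilde D=o(1)$.
- If $w_1/\delta\le u\le\delta^{-1/2}$, then $D\ge3/4$ and $\tilde D\le1/2+o(1)$.
- If $u\ge\delta^{-1/2}$, then $D\ge1-C\exp(-c\delta^{1/4})$ and $\tilde D\le\tilde D(1)\le1-\eta/(2x)$.

Hence $\mathcal E^2\ge(x+1-\eta)^2/x\ge\log(1+B)+1-\eta$. Let $\eta\to0$, and compare with (b) and (3.3). ∎

**7.2 Proof of Theorem 1.**

*A comparison.* Consider centered Gaussian processes on a subset of the unit ball of $\mathbb R^d$, satisfying $\|H_\theta-H_\vartheta\|_2\le2\ell|\theta-\vartheta|$. The index set has $r$-nets of size at most $(3/r)^d$ for $r\le1$. Dudley's bound gives
$$E\sup_{|\theta-\vartheta|\le r}|H_\theta-H_\vartheta|\le C\ell r\sqrt{d\log(3/r)}. \tag{7.4}$$
Chatterjee (2005) shows that if the squared $L^2$ increments of two centered Gaussian $N$-vectors differ by at most $\eta$, then their expected maxima differ by at most $\sqrt{\eta\log N}$. Apply this on a $\sqrt\eta$-net. If two of our processes have covariances within $\eta\le1$ of each other, then
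$$|E\sup H-E\sup\tilde H|\le C(1+\ell)\sqrt{d\,\eta\log(3/\eta)}. \tag{7.5}$$

*The sample covariance.* Let $P_n$ denote a sample average. Bai and Yin (1993) show that, with four moments and $d/n\to y\in(0,1)$, the extreme eigenvalues of $P_nXX^{\mathsf T}$ tend to $(1\pm\sqrt y)^2$. Adding independent columns, using interlacing and letting $y\to0$ gives $\|P_nXX^{\mathsf T}-I\|\to0$ in our regime.

We claim that for fixed Lipschitz $f_1$ and $f_2$,
$$\sup_{|\theta|=|\vartheta|=1}\big|(P_n-E)f_1(\theta\cdot X)f_2(\vartheta\cdot X)\big|\to0. \tag{7.6}$$
For a bounded Lipschitz function of $(\theta\cdot X,\vartheta\cdot X)$, uniform convergence follows from Hoeffding's inequality on a net, since $n/d\to\infty$. The operator norm bound controls the error between net points.

Apply this to $\min((\theta\cdot X)^2,R^2)$ and subtract from $(\theta\cdot X)^2$. Since $E(\theta\cdot X)^4\le C$, we get
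$$\sup_\theta P_n\big((\theta\cdot X)^2-R^2\big)_+\le C/R^2+o_P(1).$$
So clipping the arguments of $f_1$ and $f_2$ to $[-R,R]$ changes them by $O(1/R)+o_P(1)$ in both sample and population $L^2$. Cauchy–Schwarz and $R\to\infty$ give (7.6).

Taking $f_1(y)=y$ or $f_1=1$ in (7.6) controls the inner products with the basis, in Euclidean norm. The Gram matrix of the basis tends to $I$ in operator norm. It follows that $\langle\phi_\theta,\phi_\vartheta\rangle_n$ is uniformly within $o_P(1)$ of
$$\langle\phi_\theta,\phi_\vartheta\rangle=E\phi_\theta\phi_\vartheta-E(A\phi_\theta)\cdot E(A\phi_\vartheta).$$
Given the inputs, $W$ is Gaussian with covariance $\langle\phi_\theta,\phi_\vartheta\rangle_n$. With probability tending to one, it has bounded variance and satisfies the Lipschitz condition used in (7.4).

*The population covariance.* Fix $t\in\mathcal T$ and a large integer $k$, and put $\lambda=2k^{-1/2}$. Let $t^k=(t_1,\dots,t_k,0,\dots)$, with corresponding $T_k$ and $s_k$. Write $\theta=(\theta_{\le k},w)$ with $w\in\mathbb R^{d-k}$.

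Let $B^+$ be the set of unit vectors with $|\theta_{\le k}-t_{\le k}|\le\lambda$ and $\|w\|_\infty\le\lambda$. Let $B^-$ be its subset on which $\theta_{\le k}=t_{\le k}$. Below, $o_k(1)$ tends to zero as $k\to\infty$, uniformly over these sets and over large $d$.

Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^{d-k}$. Let $C_k(w,\tilde w)$ be the inner product of $g(T_k+w\cdot\Gamma)$ and $g(T_k+\tilde w\cdot\Gamma)$, after removing their projections on $A(X^1,\dots,X^k,\Gamma)$. For $\theta,\vartheta\in B^+$ with last blocks $w,\tilde w$, we claim that
$$\langle\phi_\theta,\phi_\vartheta\rangle=C_k(w,\tilde w)+o_k(1). \tag{7.7}$$

Replacing $\theta_{\le k}$ by $t_{\le k}$ changes $\phi_\theta$ by at most $\ell\lambda$ in $L^2$. Next consider two linear forms in $X^{k+1},\dots,X^d$, whose coefficient vectors have length at most 1 and entries at most $\sqrt\lambda$ in size. They can be coupled to the same forms in $\Gamma$ with $L^2$ error $o_k(1)$. This follows from Lindeberg's theorem and convergence of second moments, along subsequences on which the $2\times2$ covariance converges. It proves (7.7) for $A_0$ and $A_C$.

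For $A_L$ we must also compare $E(a\cdot X)\phi_\theta$ with its counterpart, uniformly over unit vectors $a$. The coupling handles the first $k$ coordinates of $a$, and the later ones of size at most $\sqrt\lambda$. The others form a set $J$ with at most $1/\lambda$ elements, so $|w_J|\le\sqrt\lambda$. Deleting $w_J$ changes the unit by at most $\ell\sqrt\lambda$ in $L^2$, and makes it independent of the inputs in $J$. So $J$ contributes at most $\ell\sqrt\lambda$ in either model. This completes (7.7).

*The local limit.* Let $H^*$ be a centered Gaussian process with covariance $C_k$. On the sphere $|w|=s_k$ it is the spin glass with kernel $K_{t^k}$.

On $B^+$ we have $\big||w|-s_k\big|\le\sqrt{2\lambda}$. By (7.4), the expected supremum of $H^*$ there exceeds that on the sphere by at most $o_k(1)\sqrt d$.

By rotation invariance, a maximizer on the sphere can be taken uniformly distributed. It satisfies $\|w\|_\infty\le\lambda$ with probability tending to one. The suprema over $B^-$ and over the sphere therefore agree with probability tending to one. Both have bounded variance, so their means differ by $O(1)$.

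Also $T_k+s_kG\to Z$ in $L^2$. Hence $K_{t^k}\to K_t$ uniformly on $[-1,1]$, and $\mathcal E(K_{t^k})\to\mathcal E(K_t)$ by (7.5).

Now apply (7.5) to $W$ and $H^*$. With probability tending to one, the conditional expectations of $\sup_{B^\pm}W$ are $\sqrt d\,(\mathcal E(K_t)+o_k(1))$, and the conditional variances of $W_\theta$ on $B^+$ are $K_t(1)+o_k(1)$. Because (7.6) is uniform, this holds simultaneously for all coordinate permutations of $B^\pm$.

Let $N_\eta(t)$ be the set of unit vectors that, after some permutation, satisfy $|\theta_j-t_j|\le\eta$ for all $j\le d$. If $\eta\ge2\lambda$, it contains $B^-$. If $\eta\le1/k$, it is covered by at most $d^k$ permuted copies of $B^+$. By Gaussian concentration, maximizing over these copies and over both signs costs only $O(\sqrt{k\log d})$.

We may choose $k$ separately for the upper and lower bounds. Thus for every $\zeta>0$ and every sufficiently small $\eta>0$, with probability tending to one,
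$$\Big|d^{-1/2}\sup_{N_\eta(t)}|W_\theta|-\mathcal E(K_t)\Big|\le\zeta,\qquad\sup_{N_\eta(t)}\big|\langle\phi_\theta,\phi_\theta\rangle_n-K_t(1)\big|\le\zeta. \tag{7.8}$$

*Compactness.* If $\|t'-t\|_\infty\le\eta/2$, then $N_{\eta/2}(t')\subset N_\eta(t)$. So (7.8) shows that $K_t(1)$ is continuous in $t$ and that $\mathcal E(K_t)$ is upper semicontinuous. Hence $\mathcal M_x$ is closed.

Applying (7.8) at a profile with $L(t)>x$ gives $P(S>xd+1)\to1$. Each $t\notin\mathcal M_x$ has an $\eta$ such that $S(\theta)\le xd$ throughout $N_\eta(t)$, with probability tending to one. Finitely many of the corresponding balls cover the profiles whose distance from $\mathcal M_x$ is at least any given positive number. So $\hat t$ approaches $\mathcal M_x$. If $L(0)<x<L^*$, then $0\notin\mathcal M_x$ and the unit condenses.

If $\mathcal T_0$ is empty, then $L$ is upper semicontinuous on the compact set $\mathcal T$ and attains its maximum. A finite cover of $\mathcal T$ gives $S/d\le L^*+o_P(1)$. The compact sets $\mathcal M_x$ decrease to the set of maximizers as $x\uparrow L^*$. ∎

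**7.3 Two Devices.** Let $R_t(u)=\bar K_t(1-u)/\bar K_t(1)$. Both $b_t$ and $K_t(1)$ are at most $\bar K_t(1)$. So for any basis, Lemma 1(c) gives
$$L(t)\ge\big(1-u-R_t(u)\big)\log(1+1/u),\qquad0<u\le1/2. \tag{7.9}$$

With $q=1-u$, write $Z=U+V$ and $\tilde Z=U-V$. Then $U$ and $V$ are independent, and
$$U\sim T+s\sqrt{1-u/2}\,G,\qquad V\sim N(0,s^2u/2).$$
For the crease, $g(Z)g(\tilde Z)\le(U-\rho)_+^2$.

**7.4 Proof of Theorem 2.** For Gaussian $\nu$ we have $K_t(q)=K_0(1-s^2+s^2q)$. So $K_t(1)=K_0(1)>0$ and $D_t(u)=D_0(s^2u)$. If $s<1$, the ratio $D_0(s^2u)/D_0(u)$ is continuous and below 1 on $(0,1]$, and tends to $s^2$ at 0. Its supremum is therefore below 1. By monotonicity and homogeneity of $\mathcal E$, $L(t)<L(0)$. Theorem 1 now applies.

For other $\nu$, take $t=(2^{-1/2},0,\dots)$. Characteristic functions show that the continuous density $p$ of $Z$ differs from the standard normal density $\varphi$. Choose nonzero smooth functions $f_1$ and $f_2$, with compact supports in $\{p>\varphi\}$ and $\{p<\varphi\}$ respectively. Put $P_i=\frac12\int f_i^2p$ and $Q_i=\frac12\int f_i^2\varphi$. Then $P_1>Q_1$ and $P_2<Q_2$. Take
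$$g=g_1+g_2,\qquad g_1(y)=f_1(y)\cos\lambda y,\qquad g_2(y)=f_2(y)\cos(y\log\lambda),$$
and let $\lambda\to\infty$.

At the zero profile, the Riemann–Lebesgue lemma gives $K_0(1)\to Q_1+Q_2$, and the limit $Q_i$ for $g_i$ alone. The spin glass can be realized as an isonormal process evaluated at the residual of $g(\theta\cdot\Gamma)$. This is linear in $g$, so $\mathcal E$ is subadditive in $g$. By Lemma 1(b), the squared energy of $g_1$ is at most $(2Q_1+o(1))\log\lambda$, and that of $g_2$ is $O(\log\log\lambda)$. Thus
$$L(0)\le\Big(\frac{2Q_1}{Q_1+Q_2}+o(1)\Big)\log\lambda.$$

At the profile $t$, take $u=(\log\lambda)^2/\lambda^2$. Then $g_2(Z)-g_2(\tilde Z)\to0$ in $L^2$, and
$$Eg_1(Z)g_1(\tilde Z)=\tfrac12E\big[f_1(U)^2(\cos2\lambda U+\cos2\lambda V)\big]+o(1).$$
The first cosine term tends to zero by integration by parts, since the density of $U$ and its derivative are uniformly bounded. The second tends to zero because $E\cos2\lambda V=\exp(-s^2\log^2\lambda)$. As $g_1g_2=0$, it follows that $R_t(u)\to P_2/(P_1+P_2)$. By (7.9),
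$$L(t)\ge\Big(\frac{2P_1}{P_1+P_2}-o(1)\Big)\log\lambda.$$
This exceeds $L(0)$ for large $\lambda$. ∎

**7.5 Proof of Theorem 3.** Here $o(1)$ refers to $\rho\to\infty$.

*Reduction to $A_0$.* An element $\chi$ of unit $L^2$ norm in the closed span of $1,G,X^1,X^2,\dots$ has $E\chi^4\le C$. By the Hölder and Markov inequalities,
$$|E\chi g(Z)|\le C\|g(Z)\|_2P(Z>\rho)^{1/4}\le C\|g(Z)\|_2/\rho.$$
So $a_t+b_t\le C\rho^{-2}\bar K_t(1)$. Also $0\le\mathcal E(\bar K_t)-\mathcal E(K_t)\le\sqrt{b_t}$. A change of basis therefore multiplies $\sqrt{L(t)}$ by $1+O(\rho^{-2})$ and adds $O(\rho^{-1})$, uniformly in $t$. The bounds on $L$ below are of order $\log\rho$, so they change by $o(1)$. We may use $A_0$.

For large $\rho$ it also follows that $t\in\mathcal T_0$ only if $P(Z>\rho)=0$. If $v>0$, then $\nu$ is unbounded on both sides, and $\mathcal T_0$ is empty. Theorem 1 then gives $S/d\to L^*$.

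*Slopes.* Nondegenerate profiles with $s=0$ have $L(t)=0$, so suppose $s>0$. For each $u\in[0,1]$, the variable $U$ has a smooth, positive, log-concave density $p$. The case $u=0$ gives $Z$. Let $h=-p'/p$, which is nondecreasing. For $\lambda\ge0$, let $m(\lambda)$ be the mean of the density proportional to $e^{\lambda y}p(y)$, when that density exists. Then
$$h(r)\ge\lambda+1\ \Rightarrow\ m(\lambda)\le r+1,\qquad h(r)\le\lambda-1\ \Rightarrow\ m(\lambda)\ge r-1. \tag{7.10}$$
In the first case the tilted density exists, and its overshoot above $r$ is stochastically smaller than a standard exponential. In the second case the same is true of its undershoot.

By independence,
$$m(\lambda)=\sum_jt_j\psi'(\lambda t_j)+s^2(1-u/2)\lambda\ \ge\ \lambda\big(v|t|^2+s^2(1-u/2)\big). \tag{7.11}$$
Termwise differentiation is valid because the cumulant functions being summed are convex and nondecreasing in $\lambda\ge0$. Taking $\lambda=h(r)-1$ when this is positive, we obtain, for $r\ge0$,
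$$h(r)\le1+\frac{r+1}{v|t|^2+s^2(1-u/2)}. \tag{7.12}$$

*Upper bound.* For the crease, $\delta(t)=s^2/E[(Z-\rho)^2\mid Z>\rho]$. With $u=0$, (7.12) gives $h\le\bar\lambda$ on $[\rho,\rho+1]$, where
$$\bar\lambda=\frac{\rho+3}{v+(1-v)s^2}\ge\rho.$$
So the overshoot of $Z$ above $\rho$ is stochastically larger than an exponential of rate $\bar\lambda$ conditioned to lie in $[0,1]$. Its second moment is at least $(2-o(1))/\bar\lambda^2$. Uniformly in $t$,
$$\delta(t)\le(1+o(1))\frac{\rho^2}2f_v(s),\qquad f_v(s)=\frac{s^2}{(v+(1-v)s^2)^2}. \tag{7.13}$$
By Lemma 1(b) and (3.3), for each fixed $c>0$,
$$L(t)\le\Psi(\rho^2/2)+\log c+o(1)\quad\text{uniformly on }\{t:f_v(s)\le c\}. \tag{7.14}$$

*Lower bound.* Fix $s_1\in(0,1]$ and $z\ne0$ with $\psi(z)<\infty$. Put
$$v_1=\psi'(z)/z,\qquad\lambda=\frac{\rho-3}{v_1+(1-v_1)s_1^2}.$$
Let $t$ have $\lfloor(1-s_1^2)\lambda^2/z^2\rfloor$ entries equal to $z/\lambda$, followed by zeros. Then $s^2=s_1^2+O(\rho^{-2})$.

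The equality in (7.11) gives $m(\lambda)\le\rho-3+O(1/\rho)<\rho-2$ for every $u$. By (7.10) and (7.12), uniformly in $u$,
$$\lambda-1\le h(\rho-1)\le h(\rho+2)\le C\rho. \tag{7.15}$$
The overshoot of $Z$ is thus stochastically smaller than an exponential of rate $\lambda-1$, and
$$\delta(t)\ge s^2(\lambda-1)^2/2=(1-o(1))\frac{\rho^2}2f_{v_1}(s_1).$$
Together with (7.13), this makes $\delta(t)$ of order $\rho^2$.

We verify the conditions of Lemma 1(d). Let $a=s\sqrt{u/2}\le1$ be the standard deviation of $V$. Then $\rho a$ is of order $\sqrt{\delta(t)u}$. By (7.15), $p(y-a)\ge e^{a(\lambda-1)}p(y)$ for $y\ge\rho$. Hence
$$\bar K_t(1)\ge P(V\ge a)\,E(U+a-\rho)_+^2\ge\tfrac17e^{a(\lambda-1)}E(U-\rho)_+^2\ge\tfrac17e^{a(\lambda-1)}\bar K_t(1-u).$$
This is the first condition.

For the second, let $Q(r)=P(U>r)$. By (7.15), $Q(\rho+1)\ge p(\rho+1)/(2C\rho)$. The hazard rate of $U$ is nondecreasing, so it is at most $h_1=2C\rho$ on $(-\infty,\rho+1]$. Since $\bar K_t'(q)=s^2P(Z>\rho,\tilde Z>\rho)$, for $h_1a\le1$ we have
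$$\frac{\bar K_t'(1-u)}{\bar K_t'(1)}=\frac{EQ(\rho+|V|)}{EQ(\rho-V)}\ge\frac{E(1-h_1|V|)}{Ee^{h_1|V|}}\ge1-C'h_1a.$$
For $h_1a>1$ the final bound is trivial, if we take $C'\ge1$. Lemma 1(d) now gives
$$L(t)\ge\Psi(\rho^2/2)+\log f_{v_1}(s_1)-o(1). \tag{7.16}$$

*Optimization.* Taking $s_1=1$ in (7.16) and $c=1$ in (7.14) gives the stated value of $L(0)$. Since $v_1$ can approach $v$, the same two bounds give
$$L^*-L(0)\to\log\sup_{0<s\le1}f_v(s).$$
If $v\ge1/2$, the unique maximum of $f_v$ is 1, at $s=1$. If $0<v<1/2$, it is $1/(4v(1-v))$, at $s^2=v/(1-v)$. If $v=0$, then $f_v(s)=s^{-2}$. This proves (5.2). In each case the supremum is approached only as $1-s^2\to\kappa$.

Choose $0<c_1<c_2<\sup f_v$ so that $f_v(s)\le c_1$ whenever $|1-s^2-\kappa|\ge\zeta/2$. Put $x=\Psi(\rho^2/2)+\log c_2$. For large $\rho$ we have $0<x<L^*$, and every $t\in\mathcal M_x$ satisfies $\big||t|^2-\kappa\big|<\zeta/2$. For nondegenerate $t$ this follows from (7.14). Degenerate $t$ occur only when $v=0$, and they have $|t|^2=1=\kappa$.

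The open sets $\{t_1^2+\cdots+t_k^2>\kappa-\zeta\}$ increase with $k$ and cover the compact set $\mathcal M_x$. So for all large $k$, $\mathcal M_x$ lies in the open set appearing in (5.3). Theorem 1 completes the proof. ∎

**7.6 Proof of Theorem 4.** Take $t=(\pm\sqrt{1-s^2},0,\dots)$ with $s>0$, choosing the sign so that $T\le b$. Then $r=(\rho-T)/s$ is at least $r_0=(\rho-b)/s$.

Let $J(r)=E(G-r)_+^2$. The function $J(r)e^{r^2/2}=\int_0^\infty y^2e^{-ry}\varphi(y)\,dy$ is decreasing. With $c^2=1-u/2$, it follows that
$$E[(U-\rho)_+^2\mid T]=s^2c^2J(r/c)\le e^{-r_0^2u/4}s^2J(r)=e^{-r_0^2u/4}E[g(Z)^2\mid T].$$
So $R_t(u)\le e^{-r_0^2u/4}$. Take $u=1/r_0$ in (7.9) and let $s\to0$. This gives $L^*=\infty$, and hence $S/d\to\infty$.

As $x\to\infty$, the compact sets $\mathcal M_x$ decrease to $\mathcal T_0$, on which $|t|=1$. By compactness, some $\mathcal M_x$ lies in one of the open sets $\{t_1^2+\cdots+t_k^2>1-\zeta\}$. Apply Theorem 1. ∎

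**7.7 Proof of Theorem 5.** For (a), replace the inputs by Gaussians one at a time. For bounded smooth $f$ this gives
$$|Ef(Z)-Ef(G)|\le C\|f'''\|_\infty\sum_j|t_j|^3\le C\|f'''\|_\infty|t|^2.$$
For $f=g$, $g^2$ and $\tau^2g'^2$, we have $\|f'''\|_\infty=O(\tau^{-3})$. Both $\operatorname{Var}g(G)$ and $Eg'(G)^2$ are asymptotic to $1/(16\tau^2)$. So for large $\tau$, $\mathcal T_0$ is empty, and for $t\ne0$,
$$L(t)\le\delta(t)\le(1-|t|^2)(1+C|t|^2/\tau)\,\delta(0)<\delta(0).$$
Also $K_0''(1)=Eg''(G)^2=O(\tau^{-4})$, which is eventually below $K_0'(1)$. By Lemma 1(a), $L(0)=\delta(0)$. So zero is the only maximizer in Theorem 1.

For (b), first consider the zero profile. Since $g'\ge0$ integrates to 1, $K_0'(1-u)$ is at most the maximum of the density of $(G,\tilde G)$, which is below $u^{-1/2}$. Taking $\gamma=\eta+u^{3/4}$ in (3.2) and letting $\eta\to0$ gives $\mathcal E(K_0)\le7/2$. As $\tau\to0$, $K_0(1)$ tends to its positive value for a step function. So $L(0)$ is bounded.

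Next fix $r\ge2$, and take the profile of Section 7.6 with $s=r\tau$. Then $g(Z)=F(z+rG)$, where $z=(T-\rho)/\tau\le-(\rho-b)/\tau$. As $z\to-\infty$, $e^{-z}F(z+y)$ increases to $e^y$. Therefore, uniformly in $T$ as $\tau\to0$,
$$E[g(Z)g(\tilde Z)\mid T]=(1+o(1))\,e^{2z}e^{r^2(2-u)}.$$
Thus $R_t(u)\to e^{-r^2u}$. Taking $u=1/r$ in (7.9) gives
$$\liminf_{\tau\to0}L^*\ge(1-1/r-e^{-r})\log(1+r).$$
Since $r$ is arbitrary, $L^*\to\infty$. ∎

## References.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1275–1294.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 129–173.

Cook, N. A., Ducatez, R. and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

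Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L. and Stephan, L. (2023). How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 833–851.

Gerace, F., Krzakala, F., Loureiro, B., Stephan, L. and Zdeborová, L. (2024). Gaussian universality of perceptrons with random labels. *Phys. Rev. E* 109, 034305.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352, 979–1017.

Johnston, S. G. G., Kabluchko, Z. and Prochno, J. (2022). Projections of the uniform distribution on the cube: a large deviation perspective. *Studia Math.* 264, 103–119.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. arXiv:2202.08832, version of June 2026.

Owen, A. B. (1993). Redundant units in high dimensions. Technical Report 432, Department of Statistics, Stanford University.

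Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 230–264.

Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

Wen, G. G., Hu, H., Lu, Y. M., Fan, Z. and Misiakiewicz, T. (2025). When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
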